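# Counting Informative Resolutions of Asynchronous Distributed Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic of resolving asynchronous distributed knowledge of Balbiani, van Ditmarsch and Lerouvillois, groups of agents share all they know, unobserved by the other agents. Three agents can do this forever and learn something each time, but only by way of ever deeper formulas. We ask how often resolutions can be informative when the nesting depth of knowledge is bounded. For $n\ge2$ agents and depth $k\ge1$, the maximum is exactly $\binom{n+k-1}{k+1}$. If only resolutions by groups of at least $r$ agents are counted, where $2\le r\le n$, it is exactly $\binom{n-r+k+1}{k+1}$. Both maxima are attained on every connected communication network. The case of depth one and groups of two is a theorem on gossip by Brouwer, Draisma and Frenk. We also consider sequences from which no resolution can be deleted without an effect at depth $k$. Their maximal length is $\Theta(n^{\lceil k/2\rceil+1})$ for fixed $k$, and $\Theta(k^{n-2})$ for fixed $n\ge3$.

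## 1 Introduction

Anne ($a$), Bill ($b$) and Cath ($c$) each have a secret. Bill meets Anne and Cath in turn. At each meeting the two participants tell each other everything, while the third agent notices nothing. After the meetings $ab$, $bc$, $ab$, everybody knows all secrets. The fourth meeting is still worth having, as Cath learns that Anne knows her secret. At the fifth, Anne learns that Cath has learnt this. There is news at every later meeting too, but of a higher order each time. If we only care about knowledge nested at most $k$ deep, it is all over after $k+2$ meetings.

Now Dave ($d$) joins them. The other three can exhaust their news before anyone talks to Dave, and his secret then gives them something to discuss again. There are many ways to schedule this, and three agents may also meet at once. *How long can $n$ agents keep a conversation informative at depth $k$?*

We show that the answer is
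$$\binom{n+k-1}{k+1}\qquad(n\ge 2,\ k\ge 1).$$
For four agents and depths $1,2,3$ this gives $6,10,15$ meetings. The answer does not depend on who can talk to whom, provided the network is connected. It does depend on the size of the meetings: requiring one more participant has the same effect as having one agent fewer. We first place this result among earlier work.

**Resolution.** A meeting in which a group shares all its knowledge is called a *resolution*. Ågotnes and Wáng [1] gave a synchronous logic of resolution. We work in the asynchronous logic of Balbiani, van Ditmarsch and Lerouvillois [5]. They observe that with three or more agents a further resolution can be informative after arbitrarily long histories, using formulas whose depth grows with the history. They also ask how to recognize uninformative resolutions. We obtain a polynomial-time test as a by-product. The counting question has, to our knowledge, not been asked beyond depth one.

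**Gossip.** Resolutions by two agents are the calls of the gossip problem. For $n\geq4$, the *fastest* way to obtain all knowledge of secrets up to depth $k$ takes $(k+1)(n-2)$ calls [8, 11]. We determine the slowest way that has no idle call. For ten agents and depth five, these take 48 and 3003 calls respectively.

The closest earlier result is by Brouwer, Draisma and Frenk [6, Theorem 1.4]: if somebody learns a new secret in every call, there are at most $\binom n2$ calls, and this is sharp. Their proof uses the orthogonal group. They deduce the same bound for sequences from which no call can be deleted, and a quadratic lower bound for the related problem on temporal graphs is in [3]. In logics of asynchronous gossip, bounds on the number of calls that matter are used to obtain decidability and axiomatizations [2, 9].

**Chains and subwords.** Chandy and Misra [7] related nested knowledge to chains in Lamport's causal order [13]. Our Proposition 3 and Lemma 7 adapt their ideas to resolutions. Comparing histories by their short chains resembles Simon's congruence, which compares words by their short subwords [15]. A binomial bound is known in that setting [14], as is a halving of exponents [12]. Our forward and backward levels are analogues of the coordinates used in [10].

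**Linear algebra.** From [6] we take the idea of attaching generic matrices to calls. The new step is to combine it with the decomposition of a history along a missing chain. This turns resolutions into points, in such a way that $k+1$ hyperplanes cover all points preceding an informative one and miss that one. The triangular criterion of the polynomial method [4] then gives the bound.

**Overview of content.** Section 2 recalls the logic and defines informative and redundant resolutions. Section 3 describes knowledge of bounded depth by chains. Section 4 proves the exact bound (Theorem 9). Section 5 bounds the length of histories without redundant resolutions (Theorem 11). Section 6 lists open questions.

## 2 Asynchronous resolution

We recall the logic of [5]. Let $A$ be a set of $n\ge2$ agents and $P$ a countably infinite set of atoms. Formulas are given by
$$\varphi::=p\mid\top\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid D_B\varphi\mid R_B\varphi\qquad(p\in P,\ B\subseteq A).$$
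We write $K_a$ for $D_{\{a\}}$. The *depth* of a formula is the maximal nesting of modalities $D_B$ in it; the modalities $R_B$ do not count. A *model* $M=(W,\sim,V)$ has an equivalence relation $\sim_a$ on $W$ for each agent, and a valuation $V$. We put ${\sim_B}=\bigcap_{b\in B}\sim_b$.

A *history* is a sequence $G=B_1.B_2\ldots B_m$ of subsets of $A$, called *groups*. Its *positions* are $1,\dots,m$, and the empty history is $\epsilon$. A position $i$ *contains* the members of $B_i$. A history *avoids* $B$ if all its groups are disjoint from $B$.

**Resolution relation and view.** The relations $\approx_a$ form the least family of equivalence relations on histories such that:

- $G.C\approx_aG$ if $a\notin C$;
- $G.C\approx_aH.C$ if $a\in C$ and $G\approx_cH$ for all $c\in C$.

We put ${\approx_B}=\bigcap_{b\in B}\approx_b$. The *view* is given by $\mathsf{see}_B(\epsilon)=B$ and
$$\mathsf{see}_B(G.C)=\begin{cases}\mathsf{see}_{B\cup C}(G)&\text{if }B\cap C\ne\emptyset,\\ \mathsf{see}_B(G)&\text{otherwise.}\end{cases}$$
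It satisfies $\mathsf{see}_B(G)=\bigcup_{b\in B}\mathsf{see}_b(G)$.

**Semantics.** The Boolean clauses are the usual ones, and
$$\begin{array}{lll}
M,w,G\models p&\text{iff}&w\in V(p),\\
M,w,G\models R_B\varphi&\text{iff}&M,w,G.B\models\varphi,\\
M,w,G\models D_B\varphi&\text{iff}&M,v,H\models\varphi\text{ whenever }v\sim_{\mathsf{see}_B(G)}w\text{ and }H\approx_BG.
\end{array}$$
We call the pairs $(v,H)$ in the last clause the *$B$-alternatives* of $(w,G)$.

**Informative and redundant positions.** Write $G\equiv_kH$ if, at every world of every model, $G$ and $H$ satisfy the same formulas of depth at most $k$. Let $k\ge1$ and $G=G'.B_i.G''$. Position $i$ is

- *$k$-informative* if $G'.B_i\not\equiv_kG'$;
- *$k$-redundant* if $G\equiv_kG'.G''$.

A history without $k$-redundant positions is *$k$-irredundant*. An informative position can become redundant through later events, as with the first position of $ab.abc$.

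## 3 Chains

We first express $\equiv_k$ in combinatorial terms.

**Causal order.** On the positions of $G$, let $\preceq$ be the reflexive and transitive closure of the relation "$u<i$ and $B_u\cap B_i\neq\emptyset$". The *past* $G|_B$ of a group $B$ is the subsequence of $G$ that retains a position $u$ iff $u\preceq i$ for some position $i$ containing a member of $B$. The retained positions are closed downwards, so the causal order of $G|_B$ is the restriction of that of $G$.

Write $G\cong H$ if $H$ results from $G$ by repeatedly swapping adjacent disjoint groups. Such swaps preserve the causal order.

**Lemma 1.** *Let $G$ be a history and $B\subseteq A$.*

1. *$\mathsf{see}_B(G)$ consists of $B$ and the agents that appear in $G|_B$.*
2. *$G\cong G|_B.J$ for some $J$ that avoids $B$.*
3. *$G\approx_BG|_B.J$ for every $J$ that avoids $B$.*

*Proof.* (1) We have $(G.C)|_B=G|_{B\cup C}.C$ if $C$ meets $B$, and $(G.C)|_B=G|_B$ otherwise. The claim follows by induction on $G$.

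(2) If a dropped position precedes a retained one, their groups are disjoint. So the retained positions can be swapped to the front. The dropped positions contain no member of $B$.

(3) Let $C$ and $E$ be disjoint. For $a\in C$ we have $H.C.E\approx_aH.C\approx_aH.E.C$, because $H\approx_CH.E$. The case $a\in E$ is symmetric, and for any other $a$ both histories are $\approx_a$-equivalent to $H$. Appending a group preserves $\approx_A$, so $\cong$ is included in $\approx_A$. Now use (2), and the fact that appending a history that avoids $B$ does not change the $\approx_B$-class. ∎

**Chains.** A nonempty word $c_0\ldots c_j$ over $A$ *occurs* in $G$ if there are positions $i_0\preceq\dots\preceq i_j$ such that each $i_s$ contains $c_s$. It is a *chain* of $G$ if it occurs in $G$ or is *constant*, that is, all its letters are equal. Let $\mathsf{Ch}_k(G)$ be the set of chains of $G$ with at most $k+1$ letters.

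We use the following facts without mention. Chains are closed under repeating letters and under deleting some but not all letters. A chain of a subsequence of $G$ is a chain of $G$. Swaps preserve chains, and reversing a history reverses its chains.

**Lemma 2.**

1. *A nonempty word $\alpha$ is a chain of $G.H$ iff $\alpha=\beta\gamma$, for possibly empty $\beta,\gamma$, such that for some agent $d$ the word $\beta d$ is a chain of $G$ and $d\gamma$ is a chain of $H$. Consequently $\mathsf{Ch}_k(G)$ and $\mathsf{Ch}_k(H)$ determine $\mathsf{Ch}_k(G.H)$.*
2. *A nonconstant word $\alpha$ is a chain of $G|_B$ iff $\alpha b$ is a chain of $G$ for some $b\in B$. Also, $c\in\mathsf{see}_B(G)$ iff $cb$ is a chain of $G$ for some $b\in B$.*
3. *If $G\approx_aH$, then $G$ and $H$ have the same chains ending in $a$.*

*Proof.* (1) If $\beta d$ occurs in $G$ and $d\gamma$ occurs in $H$, then $\beta dd\gamma$ occurs in $G.H$, and so does $\alpha$. If one of the two words is constant, $\alpha$ results from the other by repeating or deleting $d$.

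Conversely, let $\alpha$ be a chain of $G.H$. If it is a chain of $G$, take $\beta=\alpha$ and let $d$ be its last letter. If it is a chain of $H$, argue symmetrically. Otherwise an occurrence of $\alpha$ starts in $G$ and ends in $H$. The causal path through it crosses from $G$ to $H$ at two positions sharing an agent $d$, and we cut $\alpha$ there.

For the consequence, note that if $\beta$ or $\gamma$ is empty, then $\alpha$ is a chain of $H$ or of $G$. Otherwise $\beta d$ and $d\gamma$ are no longer than $\alpha$.

(2) This follows from the definition of $G|_B$ and Lemma 1(1).

(3) It suffices to show that the equivalence relations "having the same chains ending in $a$" satisfy the two clauses defining $\approx_a$. If $a\notin C$, an occurrence in $G.C$ of a word ending in $a$ does not use the last position. If $a\in C$, then by (1) the chains of $G.C$ ending in $a$ are the words $\beta\gamma$ such that $\gamma\in C^*a$ and $\beta d$ is a chain of $G$ for some $d\in C$. They therefore depend only on the chains of $G$ ending in members of $C$. ∎

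The *model of secrets* $M_A$ has the subsets of $A$ as worlds. There is an atom $p_a$ for each agent, true at $w$ iff $a\in w$. We let $w\sim_av$ iff $w$ and $v$ agree on $p_a$.

**Proposition 3.** *We have $G\equiv_kH$ iff $\mathsf{Ch}_k(G)=\mathsf{Ch}_k(H)$. Moreover,*
$$M_A,w,G\models K_{c_j}\cdots K_{c_1}p_{c_0}\quad\text{iff}\quad c_0\in w\text{ and }c_0\ldots c_j\text{ is a chain of }G.\tag{$*$}$$

*Proof.* We prove $(*)$ by induction on $j$. The case $j=0$ is clear.

Assume the right-hand side. By Lemma 2(2), $c_0\in\mathsf{see}_{c_j}(G)$, so every $c_j$-alternative $(v,H)$ has $c_0\in v$. By Lemma 2(3), $c_0\ldots c_j$ is a chain of $H$, and hence so is $c_0\ldots c_{j-1}$. The induction hypothesis gives the left-hand side.

Assume the left-hand side. By Lemma 1(3), $(w,G|_{c_j})$ is a $c_j$-alternative. So $c_0\in w$, and $c_0\ldots c_{j-1}$ is a chain of $G|_{c_j}$. If this word is nonconstant, we are done by Lemma 2(2). Suppose it is constant. The pair $(w\setminus\{c_0\},G)$ falsifies $K_{c_{j-1}}\cdots K_{c_1}p_{c_0}$, so it is not an alternative. Thus $c_0\in\mathsf{see}_{c_j}(G)$, and $c_0c_j$ is a chain. Repeating its first letter gives $c_0\ldots c_j$.

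By $(*)$, $G\equiv_kH$ implies $\mathsf{Ch}_k(G)=\mathsf{Ch}_k(H)$. We prove the converse by induction on formulas, for all $k$, $G$, $H$ and worlds at once. The atomic and Boolean cases are immediate, and the case $R_B\psi$ follows from Lemma 2(1).

Let $D_B\psi$ have depth at most $k$, and let $\mathsf{Ch}_k(G)=\mathsf{Ch}_k(H)$. As $k\geq 1$, Lemma 2(2) gives $\mathsf{see}_B(G)=\mathsf{see}_B(H)$. Suppose $\psi$ fails at a $B$-alternative $(v,G')$ of $(w,G)$. By Lemma 2(2) and 2(3),
$$\mathsf{Ch}_{k-1}(G'|_B)=\mathsf{Ch}_{k-1}(G|_B)=\mathsf{Ch}_{k-1}(H|_B).$$
Write $G'\cong G'|_B.J$ with $J$ avoiding $B$, and put $H'=H|_B.J$. Then $H'\approx_BH$ by Lemma 1(3), and $\mathsf{Ch}_{k-1}(H')=\mathsf{Ch}_{k-1}(G')$ by Lemma 2(1). By induction, $\psi$ fails at the $B$-alternative $(v,H')$ of $(w,H)$. The other direction is symmetric. ∎

So a position is $k$-informative iff it creates a chain with $k+1$ letters. Counting these words gives a bound of $n^{k+1}$, which is exponential in $k$. The true maximum turns out to be a polynomial in $k$ of degree $n-2$.

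## 4 Informative resolutions

We first construct long histories, and then show that they cannot be improved.

**Levels.** For a word $\alpha$ that occurs in $G$, let $\tau(\alpha)$ be the earliest position at which an occurrence ends. The *level* $\ell(i)$ of a position is the least $j$ such that $i=\tau(\alpha)$ for a word $\alpha$ with $j+1$ letters, and is $\infty$ if there is no such word. The level depends only on $B_1\ldots B_i$. It is $0$ iff some agent appears for the first time at $i$.

**Lemma 4.** *Let $k\ge1$.*

1. *Position $i$ is $k$-informative iff $|B_i|\ge2$ and $\ell(i)\le k$.*
2. *If $\alpha$ occurs, the occurrences of $\alpha c$ end exactly at the positions $i\succeq\tau(\alpha)$ that contain $c$.*
3. *If $u\preceq i$ and some member of $B_i$ is in none of $B_u,\dots,B_{i-1}$, then $\ell(i)\le\ell(u)+1$.*

*Proof.* (1) A group with at most one member has the same chains as $\epsilon$, so by Lemma 2(1) and Proposition 3 it is never informative. Let $|B_i|\ge2$. By Proposition 3, position $i$ is $k$-informative iff $i=\tau(\alpha)$ for a nonconstant $\alpha$ with at most $k+1$ letters. Allowing constant words makes no difference: if $i=\tau(c\ldots c)$, then $i=\tau(cb)$ for any $b\in B_i\setminus\{c\}$.

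(2) Every position at which an occurrence of $\alpha$ ends shares the last letter of $\alpha$ with $\tau(\alpha)$, and is therefore $\succeq\tau(\alpha)$. The claim follows.

(3) Let $c$ be that member of $B_i$. If $\tau(\alpha)=u$, then $\tau(\alpha c)=i$ by (2). ∎

For each position $u$ and agent $c$, draw an arrow from $u$ to the first position $i\succeq u$ containing $c$, if there is one. By Lemma 4(2), levels are distances from the positions of level $0$. So we can decide in polynomial time whether a position is informative at a given depth, or at any depth. This addresses question (vi) of [5].

**Long histories.** Fix a connected graph on $A$, the *network*, and a number $r$ with $2\le r\le n$. A set of agents is *connected* if it induces a connected subgraph. For $j\ge0$ and connected sets $B\subseteq C$ with $|B|=r$, we define a history $S_j(C,B)$ all of whose groups are connected $r$-subsets of $C$.

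If $j=0$ or $C=B$, it consists of the single group $B$. Otherwise, grow $C$ from $B$ by adding one neighbour at a time, and let $c$ be the last agent added. Then $C\setminus\{c\}$ is connected and includes $B$. Choose a connected $r$-set $B'\subseteq C$ containing $c$, and put
$$S_j(C,B)=S_j(C\setminus\{c\},B)\,.\,S_{j-1}(C,B').$$
By Pascal's rule, $S_j(C,B)$ has length $\binom{|C|-r+j}{j}$.

**Lemma 5.** *For $j\ge1$, every position of the history $S_j(C,B)$ has level at most $j-1$.*

*Proof.* We first show three claims for all $j\geq 0$, by induction on $j+|C|$.

- (a) $S_j(C,B)$ begins with $B$, and if $j\ge1$ then every member of $C$ appears in it.
- (b) Its first position is $\preceq$ all its positions.
- (c) If it is a consecutive block of some history, and its first position has level $l$ there, then all its positions have level at most $l+j$ there.

The base cases and (a) are immediate. For (b), as $r\ge2$, the group $B'$ meets $C\setminus\{c\}$, and hence meets a group of the first part. Now apply the induction hypothesis to both parts. For (c), the first part is covered by induction. Agent $c$ does not appear in it, so by (b) and Lemma 4(3) the second part starts at level at most $l+1$. By induction its levels are at most $l+1+(j-1)$.

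The lemma now follows by induction on $|C|$. If $C=B$, the only position has level $0$. Otherwise the first part is covered by induction. The second part starts at level $0$, because $c$ is new, so (c) bounds its levels by $j-1$. ∎

**Example 6.** On the path $a-b-c-d$, the history $S_3(abcd,ab)$ has ten positions. Each makes a new formula of depth at most two true at the world $A$ of $M_A$.

| position | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| group | $ab$ | $bc$ | $ab$ | $bc$ | $cd$ | $bc$ | $cd$ | $ab$ | $bc$ | $cd$ |
| formula | $K_bp_a$ | $K_cp_a$ | $K_ap_c$ | $K_cK_ap_c$ | $K_cp_d$ | $K_bp_d$ | $K_dK_bp_d$ | $K_ap_d$ | $K_cK_ap_d$ | $K_dK_ap_d$ |

We now turn to the upper bound. A history that lacks a chain can be cut into blocks, each of which lacks an agent.

**Lemma 7.** *If $c_0\ldots c_k$ is not a chain of $G$, then $G\cong H_0.H_1\ldots H_k$, where each $H_j$ avoids $\{c_j\}$.*

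*Proof.* We use induction on $k$. The case $k=0$ is vacuous. For $k\ge1$, Lemma 1(2) gives $G\cong G|_{c_k}.H_k$ with $H_k$ avoiding $\{c_k\}$.

If $c_0\ldots c_{k-1}$ is nonconstant, it is not a chain of $G|_{c_k}$ by Lemma 2(2), and the induction hypothesis applies. If it is constant, then $c_0c_k$ is not a chain of $G$, so $c_0$ does not appear in $G|_{c_k}$. Take $H_0=G|_{c_k}$ and $H_1=\dots=H_{k-1}=\epsilon$. ∎

**Mixing values.** Let each agent hold a real number, and let a resolution replace the numbers of its participants by affine combinations of these numbers. Formally, a *$B$-matrix* is a real $A\times A$ matrix that agrees with the identity outside $B\times B$ and whose rows sum to $1$. The $B$-matrices form an affine space containing the permutation matrices of $B$. They fix the all-ones vector $\mathbf 1$, and they fix the unit vector $e_c$ for every $c\notin B$.

Suppose a $B_i$-matrix $T_i$ is attached to each position $i$. Given initial values $y\in\mathbb R^A$, the values just before position $i$ are $T_{i-1}\cdots T_1y$. We call $y$ *quiet at $i$* if this vector is constant on $B_i$.

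**Lemma 8.** *For every history $B_1\ldots B_m$ and $k\ge1$, there are invertible $B_i$-matrices $T_i$ with the following property. For each $k$-informative position $i$ there are vectors $y_{i0},\dots,y_{ik}$ such that*

1. *at each position $u<i$, at least one of these vectors is quiet;*
2. *none of them is quiet at $i$.*

*Proof.* For each $k$-informative position $i$ we make the following choices. By Proposition 3, there is a chain $c_0\ldots c_k$ of $B_1\ldots B_i$ that is not a chain of $B_1\ldots B_{i-1}$. Take $B_1\ldots B_{i-1}\cong H_0\ldots H_k$ as in Lemma 7, and put $J_j=H_{j+1}\ldots H_k$.

Let positions keep their matrices in this rearrangement. For a block $H$, let $T(H)$ be the composite of its matrices, applied in order. Matrices of disjoint groups commute, and a $C$-matrix changes no value outside $C$. So the rearrangement does not change the values held by the participants of any position just before that position. Quietness may therefore be checked in $H_0\ldots H_k.B_i$.

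*Each $c_j$ reaches $B_i$ after block $H_j$.* The word $c_0\ldots c_k$ is nonconstant, so it has an occurrence $i_0\preceq\dots\preceq i_k$ in $H_0\ldots H_k.B_i$. Here $i_k$ must be the last position. By induction on $j$, position $i_j$ lies after $H_j$. Indeed, it is not in an earlier block since $i_{j-1}\preceq i_j$ when $j>0$, and it is not in $H_j$ since it contains $c_j$. By Lemma 1(1),
$$c_j\in\mathsf{see}_{B_i}(J_j.B_i)=\mathsf{see}_{B_i}(J_j).$$
Choose $a\in B_i$ with $c_j\in\mathsf{see}_a(J_j)$, and choose $b\in B_i\setminus\{a\}$, which exists by Lemma 4(1). Put
$$g_{ij}=\big(T(J_j)e_{c_j}\big)_a-\big(T(J_j)e_{c_j}\big)_b .$$
This is a polynomial function on the real affine space of all choices $(T_1,\dots,T_m)$.

*The polynomial $g_{ij}$ is not zero.* We claim that whenever $c\in\mathsf{see}_a(J)$, the matrices of $J$ can be chosen so that $T(J)e_c=e_a$. This is clear for $J=\epsilon$. Let $J=J'.C$. If $a\notin C$, use the induction hypothesis and the identity matrix. If $a\in C$, then $c\in\mathsf{see}_d(J')$ for some $d\in C$. Use the induction hypothesis for $d$, followed by the permutation matrix exchanging $d$ and $a$. Such a choice for $J_j$ gives $g_{ij}=1$.

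*Choosing the matrices and vectors.* The finitely many polynomials $g_{ij}$ and $\det T_u$ are all nonzero. Fix a point $(T_1,\dots,T_m)$ at which none of them vanishes, and put
$$y_{ij}=T(H_0\ldots H_{j-1})^{-1}e_{c_j}.$$
Starting from $y_{ij}$, the values at the beginning of $H_j$ are $e_{c_j}$. Since $H_j$ avoids $\{c_j\}$, they remain $e_{c_j}$ throughout that block, and all participants in it hold the value $0$. So $y_{ij}$ is quiet at every position of $H_j$, which proves (1). The values just before $i$ are $T(J_j)e_{c_j}$. As $g_{ij}\ne0$, they are not constant on $B_i$, which proves (2). ∎

**Theorem 9.** *Let $k\ge1$ and $2\le r\le n$. In every history, at most*
$$\binom{n-r+k+1}{k+1}$$
*positions with at least $r$ participants are $k$-informative. On every connected network there is a history of exactly this length whose groups are connected $r$-sets and all of whose positions are $k$-informative.*

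*In particular, the maximal number of $k$-informative positions in a history is $\binom{n+k-1}{k+1}$.*

*Proof.* By Lemmas 4(1) and 5, the history $S_{k+1}(A,B)$ attains the bound, for any connected $r$-set $B$.

For the upper bound, let $I$ be the set of positions to be counted, and assume $I\ne\emptyset$. Take matrices and vectors as in Lemma 8. For $i\in I$, let $Q_i$ be the subspace of vectors that are quiet at $i$. It contains $\mathbf 1$. As the matrices are invertible,
$$\dim Q_i=n-|B_i|+1\le n-r+1.$$

We use twice that a real vector space is not a finite union of proper subspaces. First, each of the finitely many spaces $Q_i+\mathbb Ry_{ij}$ has dimension at most $n-r+2$. Choosing basis vectors one at a time, we find a subspace $U$ of dimension $r-2$ that meets each of them only in $0$. Then $\mathbf 1\notin U$. Also $y_{ij}\notin Q_i+U$: if $y_{ij}=q+x$ with $q\in Q_i$ and $x\in U$, then $x=0$, contrary to Lemma 8(2). Second, for each $i\in I$ we can therefore choose a linear form $\xi_i$ that vanishes on $Q_i+U$ and at none of $y_{i0},\dots,y_{ik}$.

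All $\xi_i$ lie in the space $Z$ of linear forms that vanish on $U+\mathbb R\mathbf 1$, and $\dim Z=n-r+1$. For $i\in I$ define
$$f_i:Z\to\mathbb R,\qquad f_i(\xi)=\prod_{j=0}^k\xi(y_{ij}).$$
Then $f_i(\xi_i)\ne0$. If $u\in I$ and $u<i$, then some $y_{ij}$ lies in $Q_u$ by Lemma 8(1), so $f_i(\xi_u)=0$. The matrix $(f_i(\xi_u))_{i,u\in I}$ is thus triangular with nonzero diagonal, and the $f_i$ are linearly independent. They are homogeneous polynomials of degree $k+1$ in $n-r+1$ variables, and the space of these has dimension $\binom{n-r+k+1}{k+1}$.

The last assertion is the case $r=2$, by Lemma 4(1). ∎

The upper bound covers all models and all formulas of depth at most $k$, including those with distributed knowledge and resolution modalities. By $(*)$, the lower bound needs only the model $M_A$ and formulas $K_{c_k}\cdots K_{c_1}p_{c_0}$.

In the synchronous logic of [1], the relation of agent $a$ after $G$ is $\sim_{\mathsf{see}_a(G)}$, so the updated model depends only on $\mathsf{Ch}_1(G)$. There, Theorem 9 shows that at most $\binom{n-r+2}{2}$ resolutions with at least $r$ participants can change the model at all.

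## 5 Redundant resolutions

We now look back from the end of a history and ask how much of it was needed. Let $\rho(n,k)$ be the maximal length of a $k$-irredundant history over $n$ agents.

In $G=G'.B.G''$, call the displayed position *backward $h$-informative* if $B.G''\not\equiv_hG''$. By Proposition 3, this means that it is $h$-informative in the reversed history.

**Lemma 10.** *Let $h\ge1$.*

1. *A position that is neither $h$-informative nor backward $h$-informative is $2h$-redundant.*
2. *A position that is both is not $(2h+1)$-redundant.*

*Proof.* Let $G=G'.B.G''$.

(1) Let $\alpha=c_0\ldots c_{2h}$ be a chain of $G$. We show that it is a chain of $G'.G''$. Applying Lemma 2(1) twice, write $\alpha=\beta\gamma\delta$, where $\beta d$, $d\gamma d'$ and $d'\delta$ are chains of $G'$, $B$ and $G''$ respectively. Then $\beta\gamma d'$ is a chain of $G'.B$, and $d\gamma\delta$ is a chain of $B.G''$. We distinguish where the middle letter $c_h$ lies.

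- If it lies in $\delta$, then $\beta\gamma d'$ has at most $h+1$ letters, so it is a chain of $G'$. Join it to $d'\delta$ by Lemma 2(1).
- If it lies in $\beta$, the argument is symmetric.
- If it lies in $\gamma$, then $c_0\ldots c_h$ is a chain of $G'.B$, hence of $G'$. Likewise $c_h\ldots c_{2h}$ is a chain of $G''$. Join the two at $c_h$.

(2) Let $\alpha$ be a chain of $G'.B$ but not of $G'$, and let $\beta$ be a chain of $B.G''$ but not of $G''$, each with at most $h+1$ letters. Both are nonconstant. An occurrence of $\alpha$ ends at $B$ and an occurrence of $\beta$ starts there, so $\alpha\beta$ occurs in $G$. An occurrence of $\alpha\beta$ in $G'.G''$ would place $\alpha$ inside $G'$ or $\beta$ inside $G''$, which is impossible. ∎

With Lemma 2(1), it follows that a position is redundant at all depths iff it is informative at no depth or backward informative at no depth. So this too can be tested in polynomial time.

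**Theorem 11.** *Let $n\geq 2$, $k\ge1$ and $h=\lceil k/2\rceil$. Then*
$$\rho(n,k)\le2\binom{n+h-1}{h+1}.$$
*For fixed $k$ we have $\rho(n,k)=\Theta(n^{h+1})$, and for fixed $n\ge3$ we have $\rho(n,k)=\Theta(k^{n-2})$. Both lower bounds hold with groups of two agents.*

*Proof.* A $k$-irredundant history has no $2h$-redundant position. By Lemma 10(1), each of its positions is $h$-informative in the history or in its reverse. Theorem 9 gives the inequality, and with it both asymptotic upper bounds.

*Lower bound for fixed $k$.* Let $q=\lfloor n/3\rfloor\ge2$. We use a tree on $3q-1$ agents. It consists of a path $z_0,\dots,z_q$, a star with centre $z_0$ on a set $L$ of $q$ agents, and a star with centre $z_q$ on a set $L'$ of $q$ agents. Put $t=\binom{q+h-2}{h}$.

Lemma 5, with $r=2$ and $j=h$, gives a history $X=X_1\ldots X_t$ of edges of the first star. For each $i$ there is a word $\alpha_i$ over $L$, with at most $h$ letters, such that $\tau(\alpha_i)=i$ in $X$. Let $Y=Y_1\ldots Y_t$ be a reversed copy of $X$ on the second star. For each $i$ there is then a word $\beta_i$ over $L'$, with at most $h$ letters, that has an occurrence in $Y$ starting at $i$ and none starting later. Put
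$$\Pi=z_0z_1.z_1z_2\ldots z_{q-1}z_q,\qquad G=(X_1.\Pi.Y_1).(X_2.\Pi.Y_2)\ldots(X_t.\Pi.Y_t).$$

The word $\alpha_i\beta_i$ is nonconstant and has at most $2h\le k+1$ letters. It occurs in $G$, since the $i$th copy of $\Pi$ links $X_i$ to $Y_i$. We claim that every subsequence of $G$ in which it occurs retains that whole copy.

Consider such an occurrence, in which $\alpha_i$ ends at $u$ and $\beta_i$ starts at $u'\succeq u$. The only groups meeting $L$ are the $X_j$ and the copies of $z_0z_1$. Move each letter of $\alpha_i$ that sits on the $j$th copy of $z_0z_1$ back to $X_j$. That letter is $z_0$, which belongs to every $X_j$, so we obtain an occurrence of $\alpha_i$ in $X$. Hence $u$ is not before $X_i$. Symmetrically, $u'$ is not after $Y_i$. The groups on a causal path from $u$ to $u'$ form a connected set of edges meeting both $L$ and $L'$, so they include every edge of $\Pi$. Between $X_i$ and $Y_i$ each such edge appears only once. This proves the claim.

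Now delete $k$-redundant positions from $G$, one at a time, until none is left. The result is $\equiv_k$-equivalent to $G$, so it retains all copies of $\Pi$. Hence $\rho(n,k)\ge qt=\Omega(n^{h+1})$.

*Lower bound for fixed $n\ge3$.* Name the agents $z,1,\dots,n-1$, and let $E_i=\{z,i\}$. For $j\ge1$ define
$$F_1=E_1,\qquad F_{i+1}=(F_i.E_{i+1})^j.F_i .$$
All groups contain $z$, so the causal order is the order of positions. We claim that if a block $F_i$ of $F_{n-1}$ starts at level $l$, then all its positions have level at most $l+2j(i-1)$.

This is clear for $i=1$. In $F_{i+1}$, by Lemma 4(3), the level rises by at most one from the start of a copy of $F_i$ to the following $E_{i+1}$. It rises by at most one more to the start of the next copy. So all copies start at level at most $l+2j$, the positions $E_{i+1}$ obey the same bound, and the claim follows by induction.

Thus every position of $F_{n-1}$ is $2j(n-2)$-informative. As $F_{n-1}$ is a palindrome, the same holds backwards. By Lemma 10(2), $F_{n-1}$ is $k$-irredundant whenever $k\ge4j(n-2)+1$. Its length is at least $(j+1)^{n-2}$. Taking $j=\lfloor(k-1)/(4n-8)\rfloor$ for large $k$ gives $\rho(n,k)=\Omega(k^{n-2})$. ∎

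The clause for $D_B$ ranges over infinitely many histories, which is why the axiomatization in [5] has an infinitary rule. Theorem 11 limits the number of unobserved resolutions that a group has to imagine.

**Corollary 12.** *Let $\psi$ have depth at most $k$, where $k\ge1$, let $h=\lceil k/2\rceil$, and let $|B|\le n-2$. Then $M,w,G\models D_B\psi$ iff $M,v,G|_B.J\models\psi$ for all $v\sim_{\mathsf{see}_B(G)}w$ and all $J$ that avoid $B$ and have length at most $2\binom{n-|B|+h-1}{h+1}$.*

*Proof.* These pairs are $B$-alternatives by Lemma 1(3). Conversely, by Lemmas 1(2) and 2, every $H\approx_BG$ has the same chains as $G|_B.J$ for some $J$ avoiding $B$. Regard $J$ as a history over $A\setminus B$, and delete $k$-redundant positions from it until none is left. This does not change $\mathsf{Ch}_k(G|_B.J)$. Now apply Theorem 11 and Proposition 3. ∎

## 6 Conclusion and further research

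We determined exactly how many asynchronous resolutions can be informative at a given depth, for every number of agents and every minimal group size. We also found the order of growth of the longest irredundant histories in each parameter separately. For fixed depth $k$, a history can contain on the order of $n^{k+1}$ informative resolutions, while its final state can always be reached, up to that depth, with $O(n^{\lceil k/2\rceil+1})$ of its resolutions.

Several questions remain. (i) What is the exact value of $\rho(n,k)$ for $k\ge2$? (ii) How much shorter can a history become if it may be replaced by any $\equiv_k$-equivalent history, not necessarily a subsequence? (iii) How many classes does $\equiv_k$ have? For $k=1$ this is the size of the gossip monoid studied in [6]. (iv) What replaces Theorem 9 when the permitted groups form an arbitrary hypergraph?
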